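\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assump}{Assumption}
\newenvironment{assumption}[2]{\renewcommand\theassump{#1}\begin{assump}[#2]}{\end{assump}}
\newenvironment{continued}[1]{\par\medskip\noindent\textbf{Example \ref{#1}} (Continued)\textbf{.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Mnp}{\mathbf{M}_{\mathrm{np}}}

\title{Sharp Bounds in Multiple Treatment Models\\ under Monotone Selection and Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{knp} compute sharp bounds on treatment effects in multidimensional threshold crossing models with discrete instruments. They require the selection model to be identified up to a finite-dimensional parameter, and their nonparametric result does not allow monotonicity of the marginal treatment responses in the unobservables. We address both limitations. Under coordinatewise monotonicity, their partition remains sharp if the unobservables are affiliated. For every other smooth positive density there are problems in which no fixed finite basis is sharp. With two unobservables, however, step functions with an explicitly bounded number of free knots are sharp for every distribution. In any dimension, the parametric assumption on the selection model can be dropped and the identified set still has an exact finite-dimensional description. With an unrestricted copula it is a union of intervals given by linear programs, indexed by the thresholds and by the marginal treatment responses at finitely many points.
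\end{abstract}

\section{Introduction}

When individuals choose among several treatments, their choices usually depend on several unobservables \citep{ls}. If the instrument is discrete, most treatment effects are then only partially identified, and the bounds depend on what is assumed about the marginal treatment response functions (MTRs) of \citet{hv}. A leading assumption is that the MTRs, or their differences, are monotone in the unobservables. It says, for instance, that those most inclined to take a treatment gain the most from it, in the spirit of the monotone treatment selection assumption of \citet{mp}.

With one unobservable, \citet[Proposition 4]{mst} show that piecewise constant MTRs reproduce the nonparametric bounds, with or without monotonicity. \citet[KNP hereafter]{knp} extend this approach to several unobservables. They solve linear programs over the MTRs for given selection primitives, and take a union over the primitives. Their result has two limitations. The nonparametric version of the first step, their Proposition 2, does not cover monotonicity in the unobservables, as they point out. The second step uses their Assumption PS, that the primitives are identified up to a finite-dimensional parameter, which they verify by specifying a parametric distribution.

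In this paper, we obtain exact finite-dimensional characterizations of the identified set that go beyond both limitations. We first determine how far a fixed basis can go. Under monotonicity in every coordinate, the partition of KNP is sharp if the unobservables are affiliated. For any other smooth positive density, there is a problem in which no finite basis chosen independently of the outcome data is sharp. This applies to every bivariate normal copula with negative correlation.

Our main result for given primitives overcomes this obstacle when there are two underlying unobservables, as in multinomial or sequential choice among three alternatives and in the double hurdle model. Adding free knots to the partition restores sharpness, and the number of knots has an explicit bound that does not depend on the distribution. The result allows bounds on the MTRs and on their pairwise differences. Examples show that it fails with three unobservables, and when monotonicity is imposed in only one coordinate.

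We then drop Assumption PS. For an unrestricted copula in any dimension, the two-step structure survives. The outer parameter consists of the thresholds and the values of the MTRs at the vertices of the partition. We also find that monotonicity then has no identifying power at all if it is omitted in even one coordinate. A less explicit reduction covers multinomial choice and arbitrary patterns of monotonicity. For given primitives outside the scope of our exact results, we provide convergent outer bounds.

The closest mathematical work is \citet{yy}. They show that the extreme points of a set of monotone functions under finitely many linear constraints are finite mixtures of indicators of nested upper sets. These sets can have any shape, so the problem remains infinite-dimensional. In our two-dimensional problem they can be replaced by staircases with a bounded number of corners, simultaneously for several linked functions. \citet{schmid} reduces monotone regression to a grid when the weight function is constant on its cells, a condition that we do not impose.

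Within econometrics, \citet{uz} allow multidimensional heterogeneity with a binary treatment and compute outer bounds by convex relaxation. \citet{bai} obtain linear programs without distributional assumptions under restrictions on the support of response types. Without monotonicity and separability, our program for an unrestricted copula is of that familiar kind. What is new is the treatment of monotone conditional means, which is not a support restriction. \citet{hy}, \citet{marx} and \citet{tbs} exploit the whole outcome distribution in models with a scalar selection unobservable. We follow KNP in using choice probabilities and outcome means, and ``sharp'' always refers to this information.

Section \ref{sec:setup} describes the model, Section \ref{sec:id} states the results, and Section \ref{sec:conc} notes what remains open. The proofs are in Appendix \ref{app}.

\section{Setup}\label{sec:setup}

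\subsection{Selection Model}

The data consist of an outcome $Y=Y(D)$, a treatment $D=D(Z)$, an instrument $Z$ and covariates $X$. The last three take values in finite sets $\mathcal D$, $\mathcal Z$ and $\mathcal X$. We maintain the model of \citet{ls} used by KNP.

\begin{assumption}{SM}{Selection Model}
Given $X=x$, the vector $U\in[0,1]^J$ has a distribution $F_x$ with uniform marginals, and $(U,(Y(d))_{d\in\mathcal D})$ is independent of $Z$. Moreover, $D(z)=d$ if and only if $U\in\mathcal U^{\mathrm{sm}}_{d,z|x}(g)$. These regions are disjoint across $d$, and are known Boolean combinations of the sets $\{u:u_j\le g_{j,z|x}\}$, $j=1,\dots,J$.
\end{assumption}

The selection primitives are $h=(F,g)$. In some models part of $U$ is redundant. We therefore let $V=(U_1,\dots,U_I)$ with $I\le J$, and suppose that, given $X$, the other coordinates of $U$ are functions of $V$.

\begin{example}[Multinomial Choice]\label{ex:mult}
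Let $D(z)$ maximize $\tilde g_{d,z|x}-\tilde V_d$ over $d\in\{0,1,2\}$, where $\tilde g_{0,z|x}=\tilde V_0=0$ and $(\tilde V_1,\tilde V_2)$ has a density. Take $U_1,U_2,U_3$ to be the probability integral transforms of $\tilde V_1$, $\tilde V_2$ and $\tilde V_1-\tilde V_2$. Then $I=2$, $J=3$, and $U_3$ is nondecreasing in $U_1$ and nonincreasing in $U_2$.
\end{example}

\begin{example}[Sequential Choice]\label{ex:seq}
Let $I=J$, and let $D(z)$ be the largest $d\in\{0,\dots,J\}$ such that $U_j\le g_{j,z|x}$ for all $j\le d$.
\end{example}

\begin{example}[Hurdles]\label{ex:hurdle}
Let $I=J$ and $D(z)=1\{U_j\le g_{j,z|x}\text{ for all }j\}$.
\end{example}

\subsection{Parameters of Interest}

The MTRs are $m_{d|x}(v)=E[Y(d)\mid V=v,X=x]$. We stack them into $m:[0,1]^I\to\R^n$, where $n=|\mathcal D||\mathcal X|$. As in KNP, the parameter is
\begin{equation}\label{eq:theta}
\theta(m,h)=\sum_{x,l,d}w_{d,l|x}(h)\int_{\mathcal U^\theta_{d,l|x}(g)}m_{d|x}\,dF_x ,
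\end{equation}
where the sum is finite, the weights are known functions of $h$, and each region is a finite union of rectangles whose endpoints are known functions of $g$. This covers the average treatment effect (ATE), the effect on the treated (ATT), and local and policy relevant effects (LATE and PRTE).

For each $j$, let $0=e_{j,0}<\dots<e_{j,\bar k_j}=1$ list $0$, $1$, the thresholds $g_{j,z|x}$ and the $j$th endpoints of these rectangles. They form a grid with \emph{vertices} $e_l=(e_{1,l_1},\dots,e_{J,l_J})$. The \emph{cell} $\mathcal U_k$ is the rectangle with lower vertex $e_{k-\mathbf 1}$ and upper vertex $e_k$, where $\mathbf 1=(1,\dots,1)$. Grid intervals are closed on the left and, except for the last, open on the right. This is the partition of KNP. Up to null sets, every region above is a union of cells.

\subsection{Shape Restrictions}

Let $\iota_j$ be the $j$th unit vector. Vectors are ordered coordinatewise, and $\wedge$ and $\vee$ denote coordinatewise minima and maxima.

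\begin{assumption}{SR}{Shape Restrictions}\label{ass:SR}
There are a nonempty bounded polyhedron $C\subset\R^n$ and polyhedral convex cones $K_1,\dots,K_I\subseteq\R^n$ such that the admissible set $\Mnp$ consists of all measurable\footnote{That is, $m$ agrees with a Borel function outside a set that is null for Lebesgue measure and for the law of $V$ given each $X=x$.} $m$ with
\[
m(v)\in C\quad\text{and}\quad m(v+s\iota_j)-m(v)\in K_j
\]
for all $j$, all $s\ge0$ and all $v,v+s\iota_j\in[0,1]^I$.
\end{assumption}

We maintain this assumption. It covers any combination of the restrictions in Table A2 of KNP that includes boundedness. Bounds on the MTRs and on their differences are part of $C$. Monotonicity of an MTR, or of a difference of MTRs, in $v_j$ is part of $K_j$. Separability, $m_{d|x}(v)=m_d^V(v)+m_d^X(x)$, places every $K_j$ in the subspace of vectors $y$ for which $y_{d|x}$ does not depend on $x$.

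We say that the restrictions are \emph{aligned} if $K_1=\dots=K_I\equiv K$. Each monotone quantity then moves in the same direction in every coordinate, although different quantities may move in opposite directions. Another sign pattern that is common to all of them is handled by replacing some $U_j$ by $1-U_j$.

\subsection{Identified Set}

The data supply $P_{d|z,x}=P(D=d\mid Z=z,X=x)$ and $E_{d|z,x}=E[Y1\{D=d\}\mid Z=z,X=x]$, which satisfy
\begin{align}
P_{d|z,x}&=F_x\bigl(\mathcal U^{\mathrm{sm}}_{d,z|x}(g)\bigr),\label{eq:P}\\
E_{d|z,x}&=\int_{\mathcal U^{\mathrm{sm}}_{d,z|x}(g)}m_{d|x}\,dF_x .\label{eq:E}
\end{align}
Let $\mathbf H$ be the admissible set of primitives, and let $\mathbf H^*$ be its subset satisfying \eqref{eq:P}. The identified set is
\begin{equation}\label{eq:union}
\Theta=\bigcup_{h\in\mathbf H^*}\Theta(h),\qquad
\Theta(h)=\{\theta(m,h):m\in\Mnp\text{ satisfies }\eqref{eq:E}\}.
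\end{equation}

\section{Identification}\label{sec:id}

\subsection{Two-Step Approach}

KNP compute $\Theta(h)$ in an inner step and the union \eqref{eq:union} in an outer step. The inner step replaces $\Mnp$ by a \emph{linear specification}
\[
\mathbf M=\Bigl\{\sum_k\gamma_kb_k:\gamma\in\mathbf\Gamma\Bigr\},
\]
with finitely many basis functions $b_k$ and a polyhedron $\mathbf\Gamma$. Both may depend on $h$ and on the parameter, but not on the outcome moments $E=(E_{d|z,x})$. The resulting bounds are the values of two linear programs.

We call $\mathbf M$ \emph{exact} if it yields $\Theta(h)$ for every value of $E$. Let $\Psi(m)$ collect $\theta(m,h)$ and the right hand sides of \eqref{eq:E}. Exactness then means that $\Psi(\mathbf M)=\Psi(\Mnp)$.

Averaging $m_{d|x}$ over each cell under $F_x$ leaves $\Psi(m)$ unchanged. Proposition 2 of KNP deduces that the cell-constant members of $\Mnp$ are exact, provided that this averaging maps $\Mnp$ into itself. The proviso can fail for monotone MTRs. Of two cells that are adjacent in the first coordinate, the lower one may have its mass at higher values of the second coordinate.

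\subsection{Identified Set under a Fixed Basis}

A density $f$ is \emph{affiliated} if $f(u)f(u')\le f(u\wedge u')f(u\vee u')$ for all $u,u'$. The following proposition shows that affiliation is what decides whether a fixed basis always suffices.

\begin{proposition}\label{prop:fixed}
Let $I=J$ and $F_x=F$ for all $x$, where $F$ has a positive density $f$ on $(0,1)^J$.
\begin{enumerate}
\item[(i)] If $f$ is affiliated and the restrictions are aligned, then the cell-constant members of $\Mnp$ form an exact linear specification.
\item[(ii)] Suppose that $f$ is twice continuously differentiable and not affiliated. Restrict the MTRs to lie in $[0,1]$ and to be nondecreasing in every coordinate. Then there are thresholds in Example \ref{ex:hurdle}, with $2^J$ instrument values and no covariates, and a parameter \eqref{eq:theta}, for which no linear specification is exact.
\end{enumerate}
\end{proposition}

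Part (i) is an application of the monotonicity of conditional expectations under affiliation \citep{preston,kr,mw}. The converse in part (ii) rules out every basis, not only step functions. The next example shows the failure in closed form.

\begin{continued}{ex:seq}
Take one instrument value, no covariates, all thresholds equal to $1/2$, and
\begin{equation}\label{eq:fq}
f(u)=1+(1-2u_1)\,q(u_2,\dots,u_J),\qquad |q|\le1,\quad\int q=0 .
\end{equation}
Let $\theta=E[Y(0)\mid D\ne0]$ and $\bar y=E[Y\mid D=0]$. Suppose that $m_0$ lies in $[0,1]$, is nondecreasing in $u_1$, and is not linked to the other MTRs. If $\varphi$ is the left limit of $m_0$ at $u_1=1/2$, then
\begin{equation}\label{eq:trace}
\theta\le\int\varphi\,(1+q/2),\qquad \bar y\ge\int\varphi\,(1-q/2),
\end{equation}
with equalities if $m_0=\varphi$.

Now let $J=2$ and $q=2u_2-1$, and require $m_0$ to be nondecreasing in $u_2$ as well. By the Neyman--Pearson lemma, the upper bound is attained at $m_0=1\{u_2>1-r\}$ with $(r+r^2)/2=\bar y$. It equals $\sqrt{1+8\bar y}-1-\bar y$, whereas a linear specification gives a piecewise linear function of $\bar y$. For cell-constant MTRs, $\varphi$ can jump only at $1/2$, and \eqref{eq:trace} gives $\theta\le5\bar y/3$. At $\bar y=0.12$ the partition reports an upper bound of $0.20$, while the sharp bound is $0.28$.
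\end{continued}

\subsection{Identified Set with Two Unobservables}

In the example, one additional knot is enough, but its position depends on the data. We now show that a bounded number of such knots is enough in general when $I=2$. Call a Borel set $W\subseteq[0,1]^2$ \emph{northwest} if $v\in W$, $v_1'\le v_1$ and $v_2'\ge v_2$ imply $v'\in W$.

\begin{assumption}{TD}{Two Dimensions}\label{ass:TD}
$I=2$. For each $x$ there are $T$ northwest sets such that the regions in \eqref{eq:theta} and \eqref{eq:E}, viewed as sets of values of $V$, are Boolean combinations of them up to null sets.
\end{assumption}

The sets $\{U_1\le e\}$ and $\{U_2>e\}$ are northwest, and so is $\{U_3\le e\}$ in Example \ref{ex:mult}. The assumption therefore holds in Example \ref{ex:mult} and in every model with $I=J=2$. For the ATE, ATT and LATE one can take $T=J|\mathcal Z|$.

\begin{assumption}{DC}{Difference Constraints}\label{ass:DC}
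No restriction links different covariate values. For each $x$, an invertible affine map turns $(m_{d|x})_{d\in\mathcal D}$ into a function $\nu$ on which the restrictions are the following.
\begin{enumerate}
\item[(a)] $\nu$ takes values in $C_x=\{y:\underline c_a\le y_a\le\bar c_a,\ y_a-y_b\le c_{ab}\text{ for all }a,b\}$, where $\underline c_a$ and $\bar c_a$ are integers and each $c_{ab}$ is an integer or $+\infty$.
\item[(b)] $\nu_a$ is nondecreasing in both coordinates for each $a$ in a set $\mathcal A_x$, where $\sum_{a\in\mathcal A_x}(\bar c_a-\underline c_a)\le Q$.
\end{enumerate}
\end{assumption}

Rational constants become integers after rescaling. For monotone MTRs with common bounds, with or without inequalities $m_{d|x}\ge m_{d'|x}$, we can take $Q=|\mathcal D|$. The assumption also allows selection on gains. If $m_1-m_0$ and $m_2-m_0$ are nonincreasing, take $\nu$ proportional to $(m_0-m_1,m_0-m_2,m_0)$ and $\mathcal A_x=\{1,2\}$. Rational bounds on the MTRs and their differences then have the form (a). Apart from separability, these are the kinds of shape restrictions used in KNP's Head Start application.

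Fix $x$. The $T$ northwest sets split the square into atoms, and $S(v)$ denotes the atom containing $v$. For knots $\tau=(\tau_{j,s})\in[0,1]^{2\times N}$, let $i_j(v)=\#\{s:\tau_{j,s}\le v_j\}$ and $i(v)=(i_1(v),i_2(v))$. Consider the functions
\begin{equation}\label{eq:step}
\nu(v)=\gamma_{i(v),S(v)} ,
\end{equation}
where $\gamma_{i,S}\in C_x$ for all $i\in\{0,\dots,N\}^2$ and all atoms $S$, and where each component $a\in\mathcal A_x$ of $\gamma_{i,S}$ is independent of $S$ and nondecreasing in $i$. Given one knot vector for each $x$, this is a linear specification contained in $\Mnp$. Let $\Theta(h,\tau)$ be the interval that its linear programs produce.

\begin{proposition}\label{prop:knots}
Let Assumptions \ref{ass:TD} and \ref{ass:DC} hold, and let $N=(|\mathcal D||\mathcal Z|+2)\,QT$. Then, whatever the distributions $F_x$,
\[
\Theta(h)=\bigcup_{\tau\in[0,1]^{2N|\mathcal X|}}\Theta(h,\tau).
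\]
\end{proposition}

The two-step method thus gives the nonparametric identified set under monotonicity once the knots are added to the outer parameter. No density or dependence condition is needed. The idea is that the boundary of an upper set runs from northwest to southeast, and so passes from each northwest set to its complement only once. We pin each level set of $\nu$ at these $T$ crossing points. The pins alone guarantee monotonicity between different atoms, so we can optimize pointwise within each atom. Neither the dimension nor the monotonicity in both coordinates can be relaxed.

\begin{continued}{ex:seq}
Return to \eqref{eq:fq} with $q\neq0$ almost everywhere. By \eqref{eq:trace}, $\theta-\bar y\le\int\varphi q\le\int\max(q,0)$. Suppose that $m_0=1\{q>0\}$ is admissible and generates $\bar y$. It attains this bound, and any other MTR that does so has $\varphi=1\{q>0\}$ almost everywhere.

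With $J=3$, $q=u_2+u_3-1$ and monotonicity in all coordinates, no step function on a finite grid therefore attains the sharp bound. With $J=2$, $q=\sin(2\pi Lu_2)$ for an integer $L$, and monotonicity in $u_1$ only, the number of knots needed grows without bound in $L$.
\end{continued}

\subsection{Identified Set under Nonparametric Selection Primitives}

We turn to the outer step. In this subsection $F_x=F$ for all $x$. If instead the $F_x$ are unrelated and no shape restriction links covariate values, the constructions apply to each $x$ separately. Define
\[
p_k=F(\mathcal U_k),\qquad t_k=\int_{\mathcal U_k}m\,dF\in\R^n .
\]
The moments \eqref{eq:P} and \eqref{eq:E} are linear equations in $(p,t)$. We suppose that the weights in \eqref{eq:theta} depend on $h$ only through $(g,p)$, as they do for the ATE, ATT, LATE and PRTE, and we discard primitives at which they are undefined. Then $\theta$ is a function of $(g,p,t)$, and the problem is to describe which pairs $(p,t)$ can occur.

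\begin{assumption}{NC}{Nonparametric Copula}\label{ass:NC}
$I=J$, and $\mathbf H$ consists of all $(F,g)$ such that $F$ has uniform marginals and $g$ lies in a known set $\mathbf G$.
\end{assumption}

For aligned restrictions, let $\mathbf C(g)$ be the polytope of arrays $c=(c_l)$, indexed by the vertices of the grid, such that $c_l\in C$ and $c_{l+\iota_j}-c_l\in K$. These are the candidate values of $m$ at the vertices. Consider the conditions
\begin{gather}
p_k\ge0,\qquad\sum_{k:k_j=i}p_k=e_{j,i}-e_{j,i-1},\qquad t_k\in p_kC,\label{eq:lp1}\\
t_k-p_kc_{k-\mathbf 1}\in K,\qquad p_kc_k-t_k\in K,\label{eq:lp2}
\end{gather}
for all $k$, $j$ and $i$. Given $(g,c)$, they are linear in $(p,t)$. Let $\Theta(g,c)$ be the set of values of $\theta$ over all $(p,t)$ that satisfy \eqref{eq:lp1}, \eqref{eq:lp2} and the moments.

\begin{proposition}\label{prop:free}
Let Assumption \ref{ass:NC} hold.
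\begin{enumerate}
\item[(i)] If the restrictions are aligned, then
$\displaystyle\Theta=\bigcup_{g\in\mathbf G}\ \bigcup_{c\in\mathbf C(g)}\Theta(g,c)$.
\item[(ii)] If some $K_{j_0}$ is a linear subspace containing all the other cones, then $\Theta$ is unchanged when every $K_j$ is enlarged to $K_{j_0}$.
\end{enumerate}
Both conclusions also hold if $F$ is required to have a density.
\end{proposition}

For the ATE and ATT, $\Theta(g,c)$ is an interval whose endpoints solve linear programs. For the LATE and PRTE the programs are linear-fractional, and reduce to linear programs by the usual normalization of the denominator. The array $c$ takes the place of the copula parameter in KNP, but involves no loss of generality.

Conditions \eqref{eq:lp2} compare two cells only if one lies below the other in every coordinate. The proof shows that a single copula removes all other comparisons at once, while preserving the cell probabilities and the uniform marginals. The same copula gives part (ii). It applies when monotonicity is omitted in some coordinate $j_0$, so that $K_{j_0}$ is $\R^n$ or the separability subspace. Any narrowing of the bounds from monotonicity in the remaining coordinates therefore relies on restrictions on the copula.

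Assumption \ref{ass:NC} does not describe multinomial choice, where $U$ lies on a surface. A less explicit reduction covers that model, with any number of alternatives, and arbitrary cones.

\begin{assumption}{NI}{Nonparametric Index Model}\label{ass:NI}
$U_j=G_j(a_j'\tilde V)$ and $g_{j,z|x}=G_j(\tilde g_{j,z|x})$, where $G_j$ is the distribution function of $a_j'\tilde V$. The vectors $a_j\ne0$ are known, with $a_j=\iota_j$ for $j\le I$. The set $\mathbf H$ is generated by letting $\tilde V$ have any density on $\R^I$ and letting $\tilde g$ range over a known set.
\end{assumption}

\begin{proposition}\label{prop:index}
Let Assumption \ref{ass:NI} hold, let $\kappa$ bound the number of cells, and let $N=(n+1)\kappa$. Then $\Theta$ is unchanged if the law of $\tilde V$ is restricted to mixtures of at most $N$ uniform distributions on cubes, and $m$ is restricted to step functions on grids with at most $N$ intervals per coordinate.
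\end{proposition}

Given the mixture, the thresholds and the grid, the inner step is again a pair of linear programs.

\subsection{Outer Bounds for Given Selection Primitives}

For given $h$, Propositions \ref{prop:fixed} and \ref{prop:knots} leave out several cases. One is separability when $F_x$ varies with $x$. KNP list separability among the restrictions that cell averaging preserves. This is correct when $F_x$ is common to all $x$, but can fail otherwise.

\begin{continued}{ex:seq}
Take $J=2$, one instrument value, thresholds $1/2$ and $\mathcal X=\{0,1\}$. Let $\sigma$ have period one, and equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Let the densities be $f_0=1$ and $f_1=1+\sigma(u_1)\sigma(2u_2)$, and let $m_{0|x}(u)=(1+\sigma(2u_2))/2$ for both $x$. Then $E[Y\mid D=0,X=x]$ is $1/2$ for $x=0$ and $0$ for $x=1$.

Each cell has probability $1/4$ under both densities. Separable cell-constant MTRs that fit the data must therefore have $m_{0|1}=m_{0|0}-1/2$. With MTRs restricted to $[0,1]$, the partition gives $E[Y(0)\mid D\ne0,X=1]\le1/2$. The true value is $1$.
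\end{continued}

Valid bounds can be obtained by relaxing the moments by a computable amount. Suppose that $V$ has a density given each $X=x$. Write $\Psi_r(m)=\int\psi_r(v)'m(v)\,dv$, where $r=0$ refers to the parameter and $r\ge1$ to the outcome moments $E_r$. For a finite grid $\mathcal G$ on $[0,1]^I$, let $\bar\psi_r$ be the Lebesgue average of $\psi_r$ on each of its rectangles, and let
\begin{gather*}
\varepsilon_r=\max_{y\in C}\|y\|_\infty\int\|\psi_r-\bar\psi_r\|_1\,dv,\\
\bar\theta(\mathcal G)=\varepsilon_0+\max\bigl\{\Psi_0(m):m\in\Mnp\text{ a step function on }\mathcal G,\ |\Psi_r(m)-E_r|\le\varepsilon_r\text{ for }r\ge1\bigr\}.
\end{gather*}
This is a linear program. Lower bounds follow by changing the sign of $\theta$.

\begin{proposition}\label{prop:outer}
Let $V$ have a density given each $X=x$. If $\Theta(h)$ is empty, the program is infeasible for all sufficiently fine grids. Otherwise $\Theta(h)$ is a compact interval, $\bar\theta(\mathcal G)\ge\max\Theta(h)$ for every $\mathcal G$, and the difference tends to zero with the mesh of $\mathcal G$. The difference is $O(\max_r\varepsilon_r)$ if $E$ is in the relative interior of the set of outcome moments generated by $\Mnp$.
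\end{proposition}

\section{Conclusion}\label{sec:conc}

The two-step method of KNP extends to monotone MTRs and to nonparametric selection models, once its outer parameter is enlarged by free knots or by the values of the MTRs at the vertices of the partition. The outer searches are finite-dimensional but generally nonconvex, and we do not claim that our bounds on the number of knots are the smallest possible. Efficient global algorithms and statistical inference for these programs remain to be developed.

\appendix
\section{Proofs}\label{app}

An \emph{upper set} is a set $A$ such that $v\in A$ and $v'\ge v$ imply $v'\in A$.

\subsection{Proof of Proposition \ref{prop:fixed}}

\emph{Part (i).} We use the following inequality \citep{preston,kr}. If probability densities satisfy $f_1(u)f_2(u')\le f_1(u\wedge u')f_2(u\vee u')$ for all $u,u'$, then $\int\varphi f_1\le\int\varphi f_2$ for every bounded nondecreasing $\varphi$.

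Let $k\le k'$. If $u\in\mathcal U_k$ and $u'\in\mathcal U_{k'}$, then $u\wedge u'\in\mathcal U_k$ and $u\vee u'\in\mathcal U_{k'}$. By affiliation, the inequality applies to the conditional densities on these two cells.

Take $m\in\Mnp$, with cell averages $\gamma_k\in C$. For every $y$ in the dual cone of $K$, the function $y'm$ is nondecreasing, so $y'(\gamma_{k'}-\gamma_k)\ge0$. Hence $\gamma_{k'}-\gamma_k\in K$. The averaged function thus lies in $\Mnp$, and it has the same value of $\Psi$. The cell-constant members of $\Mnp$ are described by the linear conditions $\gamma_k\in C$ and $\gamma_{k+\iota_j}-\gamma_k\in K$.

\medskip\noindent\emph{Part (ii).} If all mixed second derivatives of $\log f$ were nonnegative, $f$ would be affiliated \citep{topkis}. After relabeling, $\partial_1\partial_2\log f<0$ at some point. Write $u=(t,s,w)$, where $w$ collects the last $J-2$ coordinates. When $J=2$, $w$ and the integrals over it are omitted. Choose $t_0<t_1<t_2$, $s_0<s_1$ and $w^*$ such that $[t_0,t_2]\times[s_0,s_1]\times\{w^*\}$ lies in $(0,1)^J$ and this derivative is negative on it. Put
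\[
a(s,w)=\int_{t_0}^{t_1}f(t,s,w)\,dt,\qquad b(s,w)=\int_{t_1}^{t_2}f(t,s,w)\,dt .
\]
For $t<t'$ and $s<s'$ in these ranges, $f(t,s',w^*)f(t',s,w^*)>f(t,s,w^*)f(t',s',w^*)$. Integrating over $t$ and $t'$ shows that $(a/b)(\cdot,w^*)$ is strictly increasing.

Fix $\bar s\in(s_0,s_1)$. At $w=w^*$ and $\lambda=(a/b)(\bar s,w^*)$ we then have
\begin{equation}\label{eq:strict}
\int_{\bar s}^{s_1}(a-\lambda b)\,ds>\max\Bigl\{0,\int_{s_0}^{s_1}(a-\lambda b)\,ds\Bigr\}.
\end{equation}
By continuity, \eqref{eq:strict} holds for all $w$ in a small closed cube $\mathcal W$ around $w^*$ and all $\lambda$ in an open interval $\Lambda\subset(0,\infty)$.

Let $A=[t_0,t_1]\times[s_0,s_1]\times\mathcal W$ and $B=[t_1,t_2]\times[s_0,s_1]\times\mathcal W$. In Example \ref{ex:hurdle}, let the threshold vectors be the $2^J$ vertices of $A$, and let $\theta=\int_Bm_1\,dF$. By inclusion and exclusion, $\int_Am_1\,dF$ is a linear combination of the outcome moments. Suppose that some linear specification is exact. Then $\Psi(\Mnp)$ is a bounded polyhedron, and so is its linear image
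\[
\Bigl\{\Bigl(\int_Am_1\,dF,\int_Bm_1\,dF\Bigr):m\in\Mnp\Bigr\}.
\]
This set has finitely many vertices. Hence a single $m_1$ maximizes $\int_Am_1\,dF-\lambda\int_Bm_1\,dF$ for two distinct values $\lambda_1,\lambda_2\in\Lambda$.

Since $m_1=\int_0^11\{m_1>r\}\,dr$, the indicator of some upper set $O$ is also a maximizer for both values. Replace $O$ by $\{(t,s,w):(t_1,s,w)\in O\}$. This is an upper set with weakly more mass in $A$ and weakly less in $B$, so it is again a maximizer. Its value is
\[
\int_{\mathcal W}\int_{\rho(w)}^{s_1}(a-\lambda b)\,ds\,dw,\qquad
\rho(w)=\inf\{s\in[s_0,s_1]:(t_1,s,w)\in O\},
\]
where $\inf\emptyset=s_1$ and $\rho$ is nonincreasing.

For $|\epsilon|<1$, the function $\rho_\epsilon=\rho+\epsilon(\rho-s_0)(s_1-\rho)$ is nonincreasing with values in $[s_0,s_1]$. Thus $1\{s>\rho_\epsilon(w)\}$ is admissible. Differentiating its value at $\epsilon=0$ gives
\[
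\int_{\mathcal W}(\rho(w)-s_0)(s_1-\rho(w))\,(a-\lambda_ib)(\rho(w),w)\,dw=0,\qquad i=1,2 .
\]
Subtracting the two equations and using $b>0$, we get $\rho(w)\in\{s_0,s_1\}$ almost everywhere on $\mathcal W$. By \eqref{eq:strict}, the admissible function $1\{s>\bar s\}$ then has a strictly larger value. This is a contradiction.

\subsection{Proof of Proposition \ref{prop:knots}}

We first construct the crossing points. The four quadrants around a point are understood to be open.

\begin{lemma}\label{lem:quad}
Let $A\subseteq[0,1]^2$ be an upper set and $W$ a northwest set. There is $\xi\in[0,1]^2$ such that a point of $(0,1)^2$ is in $A$ if it is northeast of $\xi$, outside $A$ if southwest of $\xi$, in $W$ if northwest of $\xi$, and outside $W$ if southeast of $\xi$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$ let $\alpha(s)=\inf\{r:(s,r)\in A\}$ and $\beta(s)=\inf\{r:(s,r)\in W\}$, with $\inf\emptyset=1$. Then $\alpha$ is nonincreasing and $\beta$ is nondecreasing. So there is $\xi_1\in[0,1]$ with $\alpha>\beta$ on $(0,\xi_1)$ and $\alpha\le\beta$ on $(\xi_1,1)$. For $s,\tilde s<\xi_1<s',\tilde s'$ we have $\alpha(s')\le\alpha(s)$, $\beta(s)\le\beta(s')$, and
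\[
\alpha(s')\le\alpha(s'\wedge\tilde s')\le\beta(s'\wedge\tilde s')\le\beta(\tilde s'),\qquad
\beta(s)\le\beta(s\vee\tilde s)\le\alpha(s\vee\tilde s)\le\alpha(\tilde s).
\]
Hence there is $\xi_2\in[0,1]$ with $\beta\le\xi_2\le\alpha$ on $(0,\xi_1)$ and $\alpha\le\xi_2\le\beta$ on $(\xi_1,1)$. Points strictly above the graph of $\alpha$ are in $A$, and points strictly below it are not. The same holds for $\beta$ and $W$. The four claims follow.
\end{proof}

The inclusion $\supseteq$ in the proposition holds because the functions \eqref{eq:step} are admissible. For the converse, the restrictions do not link covariate values, so we fix $x$. Let $W_1,\dots,W_T$ be its northwest sets. Let $\Psi_x(\nu)\in\R^{|\mathcal D||\mathcal Z|+1}$ collect the outcome moments at $x$ and the contribution of $x$ to $\theta$. It suffices to show that, for every admissible $\nu$, some function \eqref{eq:step} with $N$ knots per coordinate has the same value of $\Psi_x$.

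Let $\Xi$ be the set of values of $\Psi_x$ at functions \eqref{eq:step} with $QT$ knots per coordinate. The pairs $(\tau,\gamma)$ range over a compact set. Moving a knot by $\delta$ changes $i(V)$ with probability at most $\delta$, so $\Psi_x$ is continuous in $(\tau,\gamma)$. Thus $\Xi$ is compact.

By Assumption \ref{ass:TD}, any linear function of $\Psi_x(\nu)$ equals a constant plus
\[
\mathcal L(\nu)=E\bigl[\eta_{S(V)}'\nu(V)\mid X=x\bigr]
\]
for some vectors $\eta_S$. Fix such an $\mathcal L$ and an admissible $\nu$. Steps 1 to 4 construct a function \eqref{eq:step} with $QT$ knots per coordinate at which $\mathcal L$ is at least $\mathcal L(\nu)$.

\medskip\noindent\emph{Step 1: rounding.} We round with a common shift, a standard device for difference constraints \citep[e.g.,][]{btv}. For $\omega\in[0,1)$ let $\nu^\omega_a=\lfloor\nu_a+\omega\rfloor$. The constants defining $C_x$ are integers, so $\nu^\omega$ takes values in $C_x$. Rounding also preserves monotonicity. Since $\int_0^1\nu^\omega\,d\omega=\nu$, some $\omega$ has $\mathcal L(\nu^\omega)\ge\mathcal L(\nu)$. We may therefore assume that $\nu$ is integer valued.

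\medskip\noindent\emph{Step 2: pinning the level sets.} For $a\in\mathcal A_x$, each integer $r\in(\underline c_a,\bar c_a]$ and each $t\le T$, apply Lemma \ref{lem:quad} to $\{\nu_a\ge r\}$ and $W_t$. This gives at most $QT$ points $\xi_{a,r,t}$. Take their coordinates as knots, padded with zeros if necessary. Call $v\in(0,1)^2$ \emph{generic} if, for $j=1,2$, $v_j$ is not a knot in coordinate $j$. The marginals are uniform, so $V$ is generic almost surely. For generic $v$ and $a\in\mathcal A_x$ put
\begin{align*}
\underline\nu_a(v)&=\max\bigl(\{\underline c_a\}\cup\{r:v\text{ is northeast of }\xi_{a,r,t}\text{ for some }t\}\bigr),\\
\bar\nu_a(v)&=\min\bigl(\{\bar c_a\}\cup\{r-1:v\text{ is southwest of }\xi_{a,r,t}\text{ for some }t\}\bigr).
\end{align*}
Both functions are nondecreasing and depend on $v$ only through $i(v)$. By the lemma, $\underline\nu_a\le\nu_a\le\bar\nu_a$. We claim that, for generic points,
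\begin{equation}\label{eq:key}
v\le v'\text{ and }S(v)\ne S(v')\quad\Longrightarrow\quad\bar\nu_a(v)\le\underline\nu_a(v')\text{ for all }a\in\mathcal A_x .
\end{equation}
Suppose instead that $\underline\nu_a(v')<r\le\bar\nu_a(v)$ for an integer $r$, and fix $t$. Then $v'$ is not northeast of $\xi_{a,r,t}$, and so neither is $v$. Also $v$ is not southwest of $\xi_{a,r,t}$, and so neither is $v'$. A point of the northwest quadrant is not comparable with a point of the southeast quadrant. Hence $v$ and $v'$ are both northwest or both southeast of $\xi_{a,r,t}$. By the lemma, they are both in $W_t$ or both outside it. This holds for every $t$, so $S(v)=S(v')$, which proves \eqref{eq:key}.

\medskip\noindent\emph{Step 3: pointwise optimization.} For generic $v$ let
\[
C(v)=\{y\in C_x:\underline\nu_a(v)\le y_a\le\bar\nu_a(v)\text{ for all }a\in\mathcal A_x\}.
\]
This set is compact, contains $\nu(v)$, and is closed under $\wedge$ and $\vee$. Because
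\begin{equation}\label{eq:mod}
\eta'(y\wedge\tilde y)+\eta'(y\vee\tilde y)=\eta'y+\eta'\tilde y ,
\end{equation}
the maximizers of $\eta_{S(v)}'y$ over $C(v)$ form a compact set that is closed under $\vee$. Let $\nu^*(v)$ be its greatest element. Then $\eta_{S(v)}'\nu^*(v)\ge\eta_{S(v)}'\nu(v)$, and $\nu^*(v)$ depends only on $(i(v),S(v))$.

Let $v\le v'$ be generic and $a\in\mathcal A_x$. We show that $\nu_a^*(v)\le\nu_a^*(v')$. If $S(v)\neq S(v')$, this follows from \eqref{eq:key}. If $S(v)=S(v')$, we use the argument of \citet{topkis}. With $y=\nu^*(v)$ and $\tilde y=\nu^*(v')$, we have $y\wedge\tilde y\in C(v)$ and $y\vee\tilde y\in C(v')$. By \eqref{eq:mod} and the optimality of $y$, the point $y\vee\tilde y$ is a maximizer at $v'$. Since $\tilde y$ is the greatest one, $y\le\tilde y$.

\medskip\noindent\emph{Step 4: $\nu^*$ has the form \eqref{eq:step}.} Let $R_i$ be the open rectangle of generic points with $i(v)=i$, and suppose that it is nonempty. We show that $\nu_a^*$ is constant on $R_i$ for $a\in\mathcal A_x$. This is clear if $R_i$ meets only one atom. Otherwise take $v,v'\in R_i$ in different atoms. The point $v\wedge v'\in R_i$ is in a different atom from one of them. By \eqref{eq:key}, $\underline\nu_a=\bar\nu_a$ on $R_i$, which determines $\nu^*_a$ there.

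Let $\gamma_{i,S}$ be the value of $\nu^*$ on $R_i\cap S$, or any of its values on $R_i$ if this intersection is empty. By Step 3, the components in $\mathcal A_x$ are nondecreasing in $i$. The indices with $R_i\ne\emptyset$ form a product set. Extend $\gamma$ to the other indices by composing with a nondecreasing retraction onto this set in each coordinate. The resulting function \eqref{eq:step} equals $\nu^*$ at every generic point.

\medskip\noindent\emph{Step 5: mixing.} We have shown that no linear function is larger at $\Psi_x(\nu)$ than its maximum over $\Xi$. By separation, $\Psi_x(\nu)$ lies in the compact convex hull of $\Xi$. By Carath\'eodory's theorem, it is a convex combination of $|\mathcal D||\mathcal Z|+2$ points of $\Xi$. Pool the knots of the corresponding functions, which gives $N$ knots per coordinate. Each original count $i_j$ is a nondecreasing function of the pooled count. The same convex combination of the functions therefore has the form \eqref{eq:step} with the pooled knots. As $\Psi_x$ is affine, its value there is $\Psi_x(\nu)$.

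\subsection{Proof of Proposition \ref{prop:free}}

Fix $g$. We first construct a copula for any $p$ that satisfies the conditions on $p$ in \eqref{eq:lp1}. The construction is a variant of the shuffles of \citet{shuffle}.

For each $j$ and $i$, divide $[e_{j,i-1},e_{j,i})$ into consecutive half-open intervals $B_{k,j}$ of length $p_k$, one for each $k$ with $k_j=i$ and $p_k>0$. Arrange them from left to right in decreasing order of $k_1+\dots+k_J$, breaking ties arbitrarily. Let $B_k=\prod_jB_{k,j}\subseteq\mathcal U_k$, and let $F^p$ spread mass $p_k$ uniformly on each box $B_k$. The intervals $B_{k,j}$ partition $[0,1)$ for each $j$. Hence $F^p$ has a density, uniform marginals and cell probabilities $p$. Moreover,
\begin{equation}\label{eq:boxes}
u\in B_k,\quad u'\in B_{k'},\quad k\ne k',\quad u\le u'\qquad\Longrightarrow\qquad k\le k'-\mathbf 1 .
\end{equation}
Indeed, $u\le u'$ gives $k\le k'$, so $k'$ has the strictly larger sum. If $k_j=k'_j$ for some $j$, then $B_{k',j}$ would lie to the left of $B_{k,j}$, contradicting $u_j\le u'_j$.

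\medskip\noindent\emph{Part (i).} Write $y\preceq y'$ for the transitive relation $y'-y\in K$. Under aligned restrictions, $m\in\Mnp$ if and only if $m$ is measurable, takes values in $C$, and satisfies $m(u)\preceq m(u')$ whenever $u\le u'$. It suffices to show that $(p,t)$ is generated by some $F$ and some $m\in\Mnp$ if and only if \eqref{eq:lp1} and \eqref{eq:lp2} hold for some $c\in\mathbf C(g)$.

For necessity, take $c_l=m(e_l)$. Condition \eqref{eq:lp1} follows from the uniform marginals and the convexity of $C$. On $\mathcal U_k$ we have $c_{k-\mathbf 1}\preceq m(u)\preceq c_k$, and integrating gives \eqref{eq:lp2}.

For sufficiency, let $\gamma_k=t_k/p_k$ when $p_k>0$, so that $\gamma_k\in C$ and $c_{k-\mathbf 1}\preceq\gamma_k\preceq c_k$. When $p_k=0$, \eqref{eq:lp1} gives $t_k=0$. Let $r(u)$ be the coordinatewise maximum of $0$ and all $k$ such that $B_k$ contains a point $b\le u$. Define
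\[
m(u)=\begin{cases}\gamma_k&\text{if }u\in B_k,\\ c_{r(u)}&\text{if $u$ is in no box.}\end{cases}
\]
This Borel function takes values in $C$, and together with $F^p$ it generates $(p,t)$. Let $u\le u'$. We check that $m(u)\preceq m(u')$ in each of four cases.
\begin{enumerate}
\item If neither point is in a box, then $r(u)\le r(u')$, so $c_{r(u)}\preceq c_{r(u')}$.
\item If $u\in B_k$ and $u'$ is in no box, then $k\le r(u')$, so $\gamma_k\preceq c_k\preceq c_{r(u')}$.
\item Suppose that $u$ is in no box and $u'\in B_{k'}$. If $b\in B_k$ and $b\le u$, then $k\ne k'$, since otherwise $b\le u\le u'$ would put $u$ in $B_{k'}$. By \eqref{eq:boxes}, $r(u)\le k'-\mathbf 1$, so $c_{r(u)}\preceq c_{k'-\mathbf 1}\preceq\gamma_{k'}$.
\item If $u\in B_k$ and $u'\in B_{k'}$, then either $k=k'$, or \eqref{eq:boxes} gives $\gamma_k\preceq c_k\preceq c_{k'-\mathbf 1}\preceq\gamma_{k'}$.
\end{enumerate}
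Hence $m\in\Mnp$.

\medskip\noindent\emph{Part (ii).} Let $(p,t)$ be generated by some $F$ and some $m$ satisfying the enlarged restrictions. Any two values of $m$ differ by an element of the subspace $K_{j_0}$. The same is then true of the averages $\gamma_k=t_k/p_k\in C$. Define $\tilde m(u)=\gamma_k$ when $u_{j_0}\in B_{k,j_0}$, extended to $u_{j_0}=1$ by continuity. Its increments lie in $K_{j_0}$ in direction $j_0$ and vanish in the other directions. Thus $\tilde m$ satisfies the original restrictions, and together with $F^p$ it generates $(p,t)$.

\subsection{Proof of Proposition \ref{prop:index}}

Take $h\in\mathbf H$ and $m\in\Mnp$. We construct a pair of the restricted form with the same $(g,p,t)$. Write $G(\tilde v)=(G_1(\tilde v_1),\dots,G_I(\tilde v_I))$. The functions $G_j$ are continuous, so
\[
O_k=\{\tilde v:e_{j,k_j-1}<G_j(a_j'\tilde v)<e_{j,k_j}\text{ for all }j\}
\]
is open and has probability $p_k$. The mean of an integrable function with values in $\R^n$ is a convex combination of at most $n+1$ of its values \citep{richter}. So, when $p_k>0$, there are at most $n+1$ points $\tilde v_{k,s}\in O_k$ and weights $p_{k,s}>0$ with
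\[
\sum_sp_{k,s}=p_k,\qquad\sum_sp_{k,s}\,m(G(\tilde v_{k,s}))=t_k .
\]
Let $\pi$ round each coordinate to the nearest value that this coordinate takes among the chosen points, rounding down in case of ties. Around each $\tilde v_{k,s}$ choose a cube that lies in $O_k$ and on which $\pi=\tilde v_{k,s}$. Let the new law of $\tilde V$ spread mass $p_{k,s}$ uniformly on this cube, and keep $\tilde g$. Mark the new objects with a hat.

Suppose that $G_j(b)=e_{j,i}$. Then $a_j'\tilde v<b$ on $O_k$ if $k_j\le i$, and $a_j'\tilde v>b$ on $O_k$ if $k_j>i$. Hence
\[
\hat G_j(b)=\sum_{k:k_j\le i}p_k=e_{j,i}.
\]
Taking $b=\tilde g_{j,z|x}$ shows that $\hat g=g$, so the grid is unchanged. Every interior grid point is a value of $G_j$. It follows that $\hat U$ lies in the closure of $\mathcal U_k$ when $\tilde V\in O_k$. The boundaries of the cells are null, so $\hat p=p$.

Finally let $\hat m=m\circ G\circ\pi\circ\hat G^{-1}$, where $\hat G^{-1}$ applies the new quantile functions coordinatewise and sends $0$ to the left end of the support. The map $G\circ\pi\circ\hat G^{-1}$ acts on each coordinate by a nondecreasing function with at most $N$ values. Hence $\hat m$ is a step function of the stated size and satisfies Assumption \ref{ass:SR}. Almost surely $\hat m(\hat V)=m(G(\pi(\tilde V)))$, so $\hat t=t$.

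\subsection{Proof of Proposition \ref{prop:outer}}

The set $\Psi(\Mnp)$ is bounded and convex. To see that it is closed, let $m_i\in\Mnp$ and $\Psi(m_i)\to\zeta$. By weak compactness in $L^2$ and Mazur's lemma, some sequence $\tilde m_i$ of convex combinations of $m_i,m_{i+1},\dots$ converges almost everywhere. By Tychonoff's theorem, this sequence has a cluster point $m$ in the topology of pointwise convergence. Each restriction in Assumption \ref{ass:SR} is a closed condition on the values at one or two points, so $m$ satisfies all of them. It also agrees almost everywhere with the limit of $\tilde m_i$. Thus $m\in\Mnp$, and $\Psi(m)=\zeta$ by dominated convergence. In particular, $\Theta(h)$ is empty or a compact interval.

For $m\in\Mnp$, let $\bar m$ be its Lebesgue average on each rectangle of $\mathcal G$. It takes values in $C$. Two rectangles that are adjacent in direction $j$ have the same sides in all other directions. The difference of their averages is therefore an average of increments of $m$ in direction $j$, and lies in $K_j$. Hence $\bar m\in\Mnp$. Moreover, $\Psi_r(\bar m)=\int\bar\psi_r'm\,dv$, so $|\Psi_r(\bar m)-\Psi_r(m)|\le\varepsilon_r$. If $m$ satisfies \eqref{eq:E}, then $\bar m$ is feasible and $\Psi_0(m)\le\bar\theta(\mathcal G)$.

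The functions $\psi_r$ are integrable, so $\varepsilon_r\to0$ with the mesh. Along any sequence of feasible programs with vanishing mesh, every limit point of the values of $\Psi$ at the maximizers lies in $\Psi(\Mnp)$ and has outcome moments $E$. Its parameter component is then in $\Theta(h)$. This proves both convergence and eventual infeasibility when $\Theta(h)$ is empty.

Finally, $\max\Theta(h)$ is a finite concave function of $E$ on the set of outcome moments generated by $\Mnp$. At a relative interior point it has a supergradient $y$, and therefore
\[
\bar\theta(\mathcal G)\le\max\Theta(h)+\varepsilon_0+\sum_{r\ge1}|y_r|\,\varepsilon_r .
\]

\end{document}
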